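\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vm}{v_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Nearest-Neighbor Feedback and the Degree of Decentralization]{Memoryless Nearest-Neighbor Feedback Approximates Every Degree of Decentralization for Coupled Single Integrators with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider single integrator agents with bounded Lipschitz couplings and bounded free inputs, which measure the states of their neighbors. We show that large feedback gains can replace all other information, with no controller memory and no increase of the input bound. First, on bounded time intervals and bounded sets of initial data, the trajectories of any Lipschitz law with degree of decentralization $m$ are approximated arbitrarily well under a time-varying nearest-neighbor law. If the number of neighbors is bounded, the gain is independent of the network size. Hence the transitions of a finite abstraction that have a margin can be executed without exchanging cell configurations. Second, for a strongly connected network of agents of dimension at least two, any Lipschitz centralized state feedback is approximated in this sense by a time-invariant nearest-neighbor law, whose gain may depend on the network. Equilibria with Hurwitz linearization and unsaturated input are stabilized exactly, on any compact part of the centralized region of attraction. The second result is false for scalar agents.
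\end{abstract}

\keywords{multi-agent systems, abstractions, decentralized feedback, bounded inputs, signaling.}

\maketitle

\section{Introduction}

Finite abstractions allow controllers for continuous systems to be synthesized by discrete algorithms. For a network, one builds a separate model for each agent and has to decide how much of the network that model takes into account. Boskos and Dimarogonas \cite{BD15} constructed such models for coupled single integrators with bounded free inputs. In \cite{BD16} they introduced the \emph{degree of decentralization} $m$. An agent that is told the cells of all agents within distance $m$ predicts its neighbors more accurately, and can therefore use a coarser discretization under the same input bound. Similar tradeoffs have been established for overlapping symbolic models \cite{MGW} and for networked linear-quadratic control \cite{Shin}, \cite{ZM}. In \cite{PPD}, decentralized symbolic controllers match a centralized one when they agree in advance on the word to be enforced.

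The controllers of \cite{BD16} use two kinds of information: the cells of distant agents, received at every time step, and the states of the neighbors, measured continuously. We ask whether the first kind is needed when the second is available. That controllers can signal through the plant is known since \cite{Wi}, and hiding a message in the fine digits of an action goes back to \cite{Bi}, \cite{SA}. For linear plants, signaling underlies decentralized stabilization by time-varying or dynamic controllers \cite{AM}, \cite{PS}, and time-varying local rules can realize global linear maps \cite{CE}. Oblivious robots that move in discrete steps can store data in their positions \cite{DFSV}. The closest result to ours is that of Michalowsky, Gharesifard and Ebenbauer \cite{MGE}, who approximate vector fields that violate a directed graph by Lie brackets of fields that respect it. Their inputs are time-varying, with amplitudes that grow without bound as the error tends to zero. For time-invariant laws there are impossibility results, for instance in formation control with laws invariant under rigid motions \cite{Be}.

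These signaling methods do not apply in the setting of \cite{BD16}. The feedback laws have no internal state, and the input may be too weak to cancel the coupling. An agent thus cannot stop to display a message, and the receiver does not know the drift of the sender. We prove that signaling is nevertheless possible under the \emph{same input bound}. The following statements concern bounded sets of initial data.
\begin{enumerate}
\item On a bounded time interval, every Lipschitz law of degree $m$ is approximated, trajectory by trajectory, by a time-varying nearest-neighbor law. For graphs of bounded in-degree, its Lipschitz constant does not depend on the number of agents (Theorem \ref{thm:clock}). This removes the exchange of cell configurations from finite abstractions, for transitions with a margin (Corollary \ref{cor:abs}).
\item If the graph is strongly connected and the agents have dimension $n\ge2$, the clock can be removed too. A static nearest-neighbor law approximates any locally Lipschitz centralized state feedback. It also stabilizes any equilibrium with Hurwitz linearization and unsaturated input, on a prescribed compact part of the centralized region of attraction (Theorem \ref{thm:static}). It is enough, for example, that each agent observes one other agent along a directed ring.
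\item Statement (2) fails for $n=1$, already for three agents (Proposition \ref{prop:scalar}).
\end{enumerate}
Statement (2) is the main result. Its difficulty is that without a clock an agent signals by its own motion, so that an agent at rest may display a wrong message forever. We handle this by a general position argument, which covers all initial conditions. One ingredient is a version, for continuous fields and uncertain messages, of Joly's observation \cite{Jo} that in a generic network a cell can rest only if the cells upstream of it rest. Our gains are very large, and the proof of (2) is not constructive. The results determine what an information structure permits and are not intended as a practical design.

Section 2 fixes notation and Section 3 defines the classes of feedback laws. Section 4 constructs the signaling terms. Sections 5 and 6 treat time-varying and static laws, respectively. Section 7 contains the scalar example, Section 8 concludes, and the Appendix proves the general position lemma.

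\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $B(x;r)$ for the closed Euclidean ball. Superscripts $1,2$ denote the first two coordinates of a vector, and $e_1,e_2$ are the corresponding unit vectors. A map $k$ is $\Lambda$-\emph{Lipschitz} if $|k(z)-k(\tilde z)|\le\Lambda\|z-\tilde z\|$. Smooth means $C^\infty$.

The graph notation is that of \cite{BD16}. The agents form the set $\N=\{1,\dots,N\}$, and agent $i$ has the neighbors $\N_i\subset\N\setminus\{i\}$, at most $N_{\max}$ in number. The directed graph $\G$ has an edge from $\ell$ to $i$ whenever $\ell\in\N_i$. We denote by $\N_i^m$ the set of agents whose shortest path to $i$ has length $m$, and set $\bar\N_i^m=\N_i^0\cup\dots\cup\N_i^m$, where $\N_i^0=\{i\}$. The states of the neighbors of $i$ are collected in $\mathbf{x}_j$.

We use the parametric transversality theorem \cite[Ch.~2]{GP} in the following form. If a smooth map $E(\alpha,y)$ has surjective derivative with respect to $\alpha$ everywhere, then $0$ is a regular value of $E(\alpha,\cdot)$ for almost every $\alpha$.

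\section{Feedback Laws and Abstractions for Multi-Agent Systems}

The agents have states $x_i\in\R^n$ and obey
\begin{equation}\label{sys}
\dot x_i=f_i(x_i,\mathbf{x}_j)+v_i,\qquad |v_i|\le\vm,\qquad i\in\N .
\end{equation}
Throughout, $\vm>0$, each $f_i$ is $L$-Lipschitz and $|f_i|\le M$. No relation between $M$ and $\vm$ is assumed. Every agent moves with speed at most $V_0:=M+\vm$. We also write $f_i(x)$, where $x=(x_1,\dots,x_N)$.

Each agent may have a private parameter $p_i\in\R^{n'}$, constant in time, such as its initial cell or a chosen action.

\begin{dfn}
A feedback law $v_i=k_i(t,x;p)$, $i\in\N$, is \emph{admissible} if $|k_i|\le\vm$ everywhere. It has \emph{degree} $m\ge0$ at agent $i$ if $k_i$ depends only on $t$, on $\mathbf{x}_j$, and on $(x_\ell,p_\ell)$, $\ell\in\bar\N_i^m$. It has degree $m$ if this holds at every agent. A law $k_i(t,x_i,\mathbf{x}_j;p_i)$ of degree zero is a \emph{nearest-neighbor} law. A law is \emph{static} if it depends neither on $t$ nor on $p$. $\triangleleft$
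\end{dfn}

\begin{dfn}\label{dfn:symb}
Consider finitely many bounded cells $S_l\subset\R^n$, $l\in\mathcal I$, a finite set $A$ of actions and a time step $\delta t$. A \emph{symbolic controller of degree $m$} is a family of admissible $\Lambda$-Lipschitz laws
\begin{equation}\label{symb}
v_i=k_{i,\mathbf{l}_i,a_i}(t,x_i,\mathbf{x}_j;x_{i0}),\qquad t\in[0,\delta t].
\end{equation}
Here $x_{i0}=x_i(0)\in S_{l_i}$, $a_i\in A$ is the action of agent $i$, and $\mathbf{l}_i=(l_\ell)_{\ell\in\bar\N_i^m}$ is its \emph{$m$-cell configuration}. Given all initial cells and actions, the controller \emph{realizes the transition} $l_i\to l_i'$ \emph{with margin} $\eps$ if $B(x_i(\delta t);\eps)\subset S_{l_i'}$ for all initial states in those cells. $\triangleleft$
\end{dfn}

On finitely many cells, the laws used in \cite[Theorem 5.1]{BD16} have this form, with $\Lambda$ independent of $N$, after projection onto $B(0;\vm)$. The projection does not change their closed-loop solutions. They steer the whole initial cell to one point, so the margin is positive whenever that point is interior to the final cell.

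\section{Design of the Signaling Terms}

A sender will display a message $z$ through a point $y$ in the plane, which the receiver decodes with a fixed function $\psi$. We paint the plane with thin lanes, so that lanes of every color occur in a fine set of directions. Outside the lanes of the correct color, the sender adds a small sideways velocity. On those lanes it adds a much smaller velocity in the opposite direction. A correct lane nearly parallel to the drift then cannot be crossed, and this forces the sender to spend most of its time on correct lanes. Neither rule involves the drift.

\begin{lemma}\label{lem:display}
Let $Z\subset\R^D$ be a closed cube, $V\ge1$ and $\theta\in(0,1)$. There exist $\tau,\rho>0$ and smooth, globally Lipschitz maps $\psi:\R^2\to Z$ and $\sigma:\R^2\times\R^D\to[-\theta,\theta]$ with the following property. Let $\eta>0$ and $I=[t_0,t_0+\eta\tau]$. Let $u:I\to\R^2$ and $z:I\to Z$ be continuous, with
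\[
|u(t_0)|\le V,\quad |u^1(t_0)|\ge 1/V,\quad |u(t)-u(t_0)|\le\rho,\quad |z(t)-z(t_0)|\le\rho\quad(t\in I).
\]
Then every solution of $\dot y=u(t)+\sigma(y/\eta,z(t))e_2$ satisfies
\begin{equation}\label{display}
\int_I|\psi(y(t)/\eta)-z(t)|\,dt\le\theta\eta\tau .
\end{equation}
\end{lemma}

\begin{proof}
By rescaling, we may take $\eta=1$ and $t_0=0$. Set
\[
\gamma=\frac{\theta}{3+7\operatorname{diam}Z},\qquad \delta=\gamma^2,\qquad \tau=\frac1\delta,\qquad \rho=\frac{\delta}{2V^2},
\]
and note that $3\delta\le\gamma\le\theta$.

\noindent\textit{STEP 1: Construction of $\psi$ and $\sigma$.} Choose $z_1,\dots,z_K\in Z$ such that the balls $B(z_k;\gamma)$ cover $Z$, and an integer $d\ge V/\delta$. Let
\[
\mathcal L_k=\{y\in\R^2: d\,y^2-r\,y^1\in k/K+\mathbb Z\text{ for some integer }r\text{ with }|r|\le dV^2\}.
\]
This is a $\mathbb Z^2$-periodic, locally finite union of lines. For $k\ne k'$, no line belongs to both $\mathcal L_k$ and $\mathcal L_{k'}$. Hence the first coordinates of the points of all the sets $\mathcal L_k\cap\mathcal L_{k'}$ form a finite set modulo $1$. Enclose them in a $1$-periodic open set $E\subset\R$ whose measure per period is at most $\gamma/(6V^2)$.

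By compactness of $\R^2/\mathbb Z^2$, there are periodic open sets $O_k\supset\mathcal L_k$ whose closures are pairwise disjoint outside $E\times\R$. Choose a smooth periodic $\psi:\R^2\to Z$ that equals $z_k$ on $O_k\setminus(E\times\R)$. Choose a smooth $\sigma$, periodic in $y$ and with values in $[-3\delta,\gamma]$, such that
\[
\sigma=-3\delta\ \text{ on }\bigcup_k\mathcal L_k\times B(z_k;2\gamma),\qquad
\sigma=\gamma\ \text{ outside }O:=\bigcup_kO_k\times\operatorname{int}B(z_k;3\gamma).
\]

\noindent\textit{STEP 2: The time spent outside $O$.} Pick $k$ with $|z(0)-z_k|\le\gamma$, so that $z(t)\in B(z_k;2\gamma)$ on $I$. Since $|u^2(0)/u^1(0)|\le V^2$, there is an integer $r$ with $|r|\le dV^2$ and $|u^2(0)-\frac rd u^1(0)|\le V/d\le\delta$. The $C^1$ function $\xi=y^2-\frac rd y^1$ then satisfies
\[
|\dot\xi-\sigma(y,z)|\le\delta+(1+V^2)\rho\le2\delta .
\]
Whenever $d\,\xi\in k/K+\mathbb Z$, we have $y\in\mathcal L_k$ and thus $\dot\xi\le-\delta$. Consequently $\xi$ crosses none of these levels upwards, and $\xi(\tau)-\xi(0)\le1=\delta\tau$. If $\beta$ is the time that $(y,z)$ spends outside $O$, we obtain
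\[
\gamma\beta-3\delta\tau\le\int_I\sigma(y,z)\,dt\le3\delta\tau,
\qquad\text{that is,}\qquad\beta\le6\gamma\tau .
\]

\noindent\textit{STEP 3: Verification of \eqref{display}.} The coordinate $y^1$ is monotone, with speed between $1/(2V)$ and $2V$. It therefore spends a time of at most $2V(2V\tau+1)\gamma/(6V^2)\le\gamma\tau$ in $E$. When $(y,z)\in O$ and $y^1\notin E$, we have $|\psi(y)-z|<3\gamma$. The integral in \eqref{display} is thus at most $(3\gamma+7\gamma\operatorname{diam}Z)\tau=\theta\tau$.
\end{proof}

\section{Abstractions without Exchange of Cell Configurations}

We first apply Lemma \ref{lem:display} with time as the coordinate $y^1$. From now on, $\bar x(\cdot)$ denotes the solution under a given law $\kappa$, and $x(\cdot)$ the solution under the law that replaces it, with the same initial state and parameters.

\begin{thm}\label{thm:clock}
Let $n\ge1$ and let $\kappa$ be an admissible law of degree $m$ whose components are $\Lambda$-Lipschitz in $(t,x,p)$. For all $R,\delta t,\eps>0$ there is an admissible nearest-neighbor law $k_i(t,x_i,\mathbf{x}_j;p_i)$ such that
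\[
|x_i(t)-\bar x_i(t)|\le\eps,\qquad t\in[0,\delta t],\ i\in\N,
\]
whenever $\|x(0)\|,\|p\|\le R$. Its components are $\Lambda'$-Lipschitz, where $\Lambda'$ depends only on $n,n',N_{\max},M,L,\vm,m,\Lambda,R,\delta t$ and $\eps$.
\end{thm}

\begin{proof}
Any set of $s$ agents spans at most $sN_{\max}$ edges, so one of them is adjacent to at most $2N_{\max}$ of the others. By induction, the agents can be colored with $2N_{\max}+1$ colors so that adjacent agents have different colors.

For $\mu=m,m-1,\dots,1$, and for each color in turn, we lower the degree from $\mu$ to $\mu-1$ at the agents of that color, which we call receivers. There are $m(2N_{\max}+1)$ such rounds. It therefore suffices to carry out one round with an arbitrarily small prescribed error, and with a new Lipschitz constant that depends only on the listed data. We denote the law at the start of the round again by $\kappa$, and its constant by $\Lambda$.

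For each agent $b$, let $z_b$ list the pairs $(x_\ell,p_\ell)$, $\ell\in\bar\N_b^{\mu-1}$, padded with zeros to the length $D=(n+n')\sum_{s<\mu}N_{\max}^s$. Under any admissible law, $z_b$ stays in $Z=[-R-V_0\delta t,R+V_0\delta t]^D$. Apply Lemma \ref{lem:display} with this $Z$, with $V=1+V_0$ and with $\theta<\min\{1,\vm\}$. Every agent $b$ that is not a receiver uses
\[
k_b=(1-\theta/\vm)\kappa_b+\sigma\big((t,x_b^1)/\eta,z_b\big)e_1 .
\]
For a receiver $c$ and each $a\in\N_c^\mu$, choose $b\in\N_c$ with $a\in\bar\N_b^{\mu-1}$. This $b$ is not a receiver. Define $k_c$ by replacing the argument $(x_a,p_a)$ of $\kappa_c$ with the corresponding entries of $\psi((t,x_b^1)/\eta)$. The new law is admissible and has degree $\mu$. It has degree $\mu-1$ at the receivers and at all agents where $\kappa$ already had that degree.

Choose the largest $\eta$ such that $\delta t$ is an integer multiple of $\eta\tau$ and
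\[
(L+\Lambda+\sqrt D)\,V\eta\tau\le\rho .
\]
Along a solution of the new closed loop, and for $b$ not a receiver, put $y=(t,x_b^1)$ and $u=(1,f_b^1+(1-\theta/\vm)\kappa_b^1)$. Both $u$ and $z_b$ vary by at most $\rho$ in time $\eta\tau$. Summing \eqref{display} over consecutive intervals gives
\[
\int_0^{\delta t}|\psi((t,x_b^1)/\eta)-z_b|\,dt\le\theta\,\delta t .
\]
Along that solution we therefore have $\int_0^{\delta t}|k_i-\kappa_i|\,dt\le(2+\Lambda N_{\max})\theta\,\delta t$ for every agent $i$. By the Gronwall Lemma,
\[
\max_i|x_i(t)-\bar x_i(t)|\le(2+\Lambda N_{\max})\,\theta\,\delta t\,e^{(L+\Lambda)\delta t}.
\]
Choose $\theta$ so that this is below the prescribed error. Then $\theta,\psi,\sigma$ and $\eta$ depend only on the listed data, and so does the Lipschitz constant of $k$.
\end{proof}

\begin{corollary}\label{cor:abs}
For every symbolic controller of degree $m$ and every $\eps>0$, there are admissible laws
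\[
v_i=k_i(t,x_i,\mathbf{x}_j;x_{i0},l_i,a_i)
\]
under which $x_i(\delta t)\in\operatorname{int}S_{l_i'}$ whenever the symbolic controller realizes $l_i\to l_i'$ with margin $\eps$. Their Lipschitz constant depends on $\G$ only through $N_{\max}$.
\end{corollary}

\begin{proof}
Label the cells and actions by integers and set $p_i=(x_{i0},l_i,a_i)$. Distinct labels differ by at least one, so \eqref{symb} defines a $\max\{\Lambda,2\vm\}$-Lipschitz law of degree $m$ on its domain. Extend each coordinate to a Lipschitz function of the same variables and project onto $B(0;\vm)$. Then apply Theorem \ref{thm:clock} with error $\eps/2$.
\end{proof}

The final cell of agent $i$ still depends on its whole $m$-cell configuration, although the agent is told only its own cell and action. Since the transitions are exact at the level of cells, they can be concatenated indefinitely without accumulation of error.

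\begin{rem}
\textit{(i)} Since $\Lambda'$ is independent of $N$, the Gronwall Lemma shows that Corollary \ref{cor:abs} tolerates disturbances and measurement errors up to a positive level independent of $N$.

\noindent\textit{(ii)} The gain must grow with $m$. Under a $\Lambda'$-Lipschitz admissible nearest-neighbor law, consider two solutions whose initial states and parameters agree on $\bar\N_i^{m-1}$. Let $d_s(t)$ be their largest difference on $\bar\N_i^s$. Then $d_{m-1}(t)\le2V_0t$ and $d_s(t)\le(L+\Lambda')\int_0^td_{s+1}$ for $s<m-1$, as in the deviation bounds of \cite{BD16}. Hence
\[
d_0(\delta t)\le2V_0\delta t\,\frac{((L+\Lambda')\delta t)^{m-1}}{m!}.
\]
A response of fixed size to data at distance $m$ thus requires $\Lambda'$ to grow at least linearly in $m$.
\end{rem}

\section{Static Nearest-Neighbor Feedback}

We now use the first two coordinates of the sender as the point $y$, which removes the dependence on time.

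\begin{thm}\label{thm:static}
Let $n\ge2$ and let $\G$ be strongly connected. Let $\kappa$ be an admissible, locally Lipschitz static law, whose components may depend on the entire state. Let $C\subset\R^{Nn}$ be compact, let $\eps>0$, and assume one of the following.

\noindent\textit{(i)} $T<\infty$.

\noindent\textit{(ii)} $T=\infty$, and $f+\kappa$ has an equilibrium $x^*$ at which it is differentiable with Hurwitz Jacobian. The region of attraction of $x^*$ contains $C$, and $|f_i(x^*)|<\vm$ for all $i$.

\noindent Then there is an admissible, globally Lipschitz static law $v_i=k_i(x_i,\mathbf{x}_j)$ such that, for every initial state in $C$,
\begin{equation}\label{close}
|x(t)-\bar x(t)|<\eps\qquad\text{for all finite }t\in[0,T].
\end{equation}
In Case (ii), $x^*$ is a locally exponentially stable equilibrium of $f+k$ whose region of attraction contains $C$. If $f$ is smooth, so is $k$.
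\end{thm}

Strong connectivity cannot be dropped. If there is no path from $\ell$ to $i$, then $x_i(\cdot)$ is independent of $x_\ell(0)$ under every nearest-neighbor law. Note also that only the trajectories are approximated, since a pointwise limit of nearest-neighbor laws is again a nearest-neighbor law.

To treat both cases together, we introduce a point $x^*$ in Case (i) as well. Take a closed ball in $\R^n$ that contains the $\eps$-neighborhood of all positions $\bar x_i(t)$ with $\bar x(0)\in C$ and $t\le T$. Choose all $x_i^*$ outside it. Multiply $f_i$ by a smooth cutoff in $x_i$ that equals one on the ball and vanishes near $x_i^*$. A law that gives \eqref{close} for the modified couplings also does so for the original ones.

In both cases we now have $|f_i(x^*)|<\vm$, and after a translation $x^*=0$. Fix a cube $Q=[-R,R]^{Nn}$ whose interior contains the closed $\eps$-neighborhood of the trajectories $\bar x$ that start in $C$, up to time $T$.

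\begin{dfn}
A \emph{field} is a continuous map $g:Q\to\R^{Nn}$ with $|g_i-f_i|\le\vm$ for all $i$ and $g(x)=-x+O(|x|^2)$ as $x\to0$. It is \emph{successful} if every solution of $\dot x=g(x)$ in $Q$ that starts in $C$ satisfies \eqref{close} as long as it is defined and, in Case (ii), tends to $0$ when continued to $[0,\infty)$. It is \emph{regular with views} $\V_i$, where $\bar\N_i^1\subset\V_i\subset\N$, if each $g_i$ is the restriction of a smooth, globally defined function of $(x_\ell)_{\ell\in\V_i}$ and $|g_i-f_i|<\vm$ on $Q$. $\triangleleft$
\end{dfn}

The solutions of a field need not be unique. For a successful field, those that start in $C$ stay away from $\partial Q$ and can be continued up to time $T$.

\begin{lemma}\label{lem:persist}
Let $g$ be a successful field and let $g^\nu$, $\nu\in\mathbb N$, be fields such that:

\noindent\textit{(A)} every uniform limit, on a compact interval and along a subsequence, of solutions of $g^\nu$ is a solution of $g$;

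\noindent\textit{(B)} for all large $\nu$, $|g^\nu(x)+x|\le|x|/2$ on a fixed neighborhood of $0$.

\noindent Then $g^\nu$ is successful for all large $\nu$. Condition (A) holds in particular if $g^\nu\to g$ uniformly.
\end{lemma}

\begin{proof}
In Case (i), put $T_1=T$. In Case (ii), choose an open ball $U$ around $0$, of radius less than $\eps/2$, on which the inequality in (B) holds for $g$ and for all large $\nu$. Solutions that enter $U$ stay there and tend to $0$. The solutions of $g$ from $C$ form a compact set for locally uniform convergence, and each of them enters $U$. Hence there is $T_1$ such that they, and all the trajectories $\bar x$, lie in $U$ for $t\ge T_1$.

It suffices to show that, for large $\nu$, the solutions of $g^\nu$ from $C$ satisfy \eqref{close} up to time $T_1$ and, in Case (ii), lie in $U$ at time $T_1$. Otherwise, take violating solutions along a subsequence, stopped at their first violation. By the Arzel\`a--Ascoli Theorem and (A), they accumulate at a solution of $g$ that violates one of the same strict inequalities. This is a contradiction.
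\end{proof}

We will remove one agent from one view at a time. Fix views $\V_i$ and distinct agents $a,b,c$ with
\begin{equation}\label{abc}
b\in\N_c,\qquad a\notin\N_c,\qquad a\in\V_b\cap\V_c .
\end{equation}
Agent $b$ will pass to $c$ the information about $x_a$. Write $x'=(x_\ell)_{\ell\in\V_c\setminus\{a\}}$. We say that a regular field has $J$ \emph{messages} if
\begin{equation}\label{messages}
g_c(x)=\Phi(x',\zeta_1(x_a),\dots,\zeta_J(x_a)),
\end{equation}
where the functions $\zeta_j:\R^n\to[0,1]$ are smooth and vanish near $0$, the map $\Phi$ is smooth and affine in each of its last $J$ arguments separately, and
\begin{equation}\label{alls}
|\Phi(x',s_1,\dots,s_J)-f_c(x)|<\vm\qquad\text{on }Q\times[0,1]^J .
\end{equation}
Condition \eqref{alls} keeps the input admissible even when messages are read incorrectly.

Given such a field with $J\ge1$, we perturb it as follows. Let $h_c(x)=|x'|^2$, and $h_i(x)=\sum_{\ell\in\V_i}|x_\ell|^2$ for $i\ne c$. Let $\mathcal B$ be the Banach space, under the supremum norm on $Q\times[0,1]^J$, of tuples $q=(q_i)_{i\in\N}$ of continuous $\R^n$-valued maps of the following kind. For $i\ne c$, $q_i$ depends only on $(x_\ell)_{\ell\in\V_i}$, while $q_c=q_c(x',s_1,\dots,s_J)$ is affine in each $s_j$. Set $\Phi^q=\Phi+h_cq_c$, and define $G=G^q$ on $Q\times[0,1]$ by
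\[
G_i=g_i+h_iq_i\quad(i\ne c),\qquad
G_c(x,s)=\Phi^q(x',\zeta_1(x_a),\dots,\zeta_{J-1}(x_a),s).
\]
Thus $G(x,s)$ is the velocity when $c$ reads the last message as $s$. Only $G_c$ depends on $s$, and it is affine in $s$. Define the compact sets
\begin{gather*}
Z_i=\{x\in Q:G_i^1(x)=0\}\quad(i\ne c),\qquad Z_c=\{x\in Q:0\in G_c(x,[0,1])\},\\
\Sigma=\{x\in Q:0\in G(x,[0,1])\},\qquad P=\{x_b:x\in\Sigma\},\qquad Z_0=\{x\in Q:x_b\in P\}.
\end{gather*}
The set $\Sigma$ consists of the states at which some reading stops the entire network. We call $Z\subset Q$ \emph{thin for agent} $\ell$ if every Lipschitz curve $x(\cdot)$ in $Q$ has $\dot x_\ell(t)=0$ for almost every $t$ with $x(t)\in Z$.

\begin{lemma}\label{lem:generic}
For a dense set of $q\in\mathcal B$, the following hold.

\noindent\textit{(G1)} For each $i\in\N$, the set $Z_i$ is thin for every agent in $\bar\N_i^1$.

\noindent\textit{(G2)} The set $Z_0$ is thin for agent $b$.

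\noindent\textit{(G3)} If $x,\tilde x\in\Sigma$, $x_b=\tilde x_b$ and $x_c=\tilde x_c$, then $x_a=\tilde x_a$.
\end{lemma}

The proof is in the Appendix. By (G1), the sender can be stuck only when the whole network is at rest. By (G3), the receiver can then infer the message without reading it. By (G2), it does no harm to use this inference whenever $x_b$ is very close to $P$.

\begin{prop}\label{prop:step}
If there is a successful regular field with $J\ge1$ messages, then there is one with the same views and $J-1$ messages.
\end{prop}

\begin{proof}
Write $\zeta=\zeta_J(x_a)$. For all sufficiently small $q$, the map $g^q(x)=G^q(x,\zeta)$ satisfies the strict input bounds, including \eqref{alls} for $\Phi^q$. It is also successful, by Lemma \ref{lem:persist} and the bound $h_i\le|x|^2$. Fix such a $q$ that satisfies (G1)--(G3).

\noindent\textit{STEP 1: Propagation of rest.} Let $x(\cdot)$ solve $\dot x=G(x,s(t))$ in $Q$, with $s(\cdot)$ measurable and valued in $[0,1]$. We claim that
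\begin{equation}\label{rest}
x(t)\in Z_b\ \Longrightarrow\ x(t)\in\Sigma\qquad\text{for almost every }t .
\end{equation}
Indeed, outside one null set of times, the following two implications hold for all agents. If $x(t)\in Z_i$, then $\dot x_\ell(t)=0$ for all $\ell\in\bar\N_i^1$, by (G1). If $\dot x_\ell(t)=0$, then $x(t)\in Z_\ell$, by the differential equation. Every agent has a path to $b$, so $x(t)\in Z_b$ gives $\dot x(t)=0$, and \eqref{rest} follows.

\noindent\textit{STEP 2: Inference of the message near $P$.} By (G3) and compactness, the restriction of $\zeta$ to $\Sigma$ is a continuous function of $(x_b,x_c)$. Moreover, $0\in\Sigma$ and $0\notin\operatorname{supp}\zeta_J$. By (G3), the compact set $\{(x_b,x_c):x\in\Sigma,\ x_a\in\operatorname{supp}\zeta_J\}$ therefore avoids the origin. The Tietze Theorem gives a continuous function $\hat\zeta(x_b,x_c)$, with values in $[0,1]$, that vanishes near the origin and equals $\zeta$ on $\Sigma$.

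For $r>0$, let $\chi_r(x_b)$ be a smooth function with values in $[0,1]$, equal to $1$ where $\operatorname{dist}(x_b,P)\le r$ and to $0$ where $\operatorname{dist}(x_b,P)\ge2r$. Put
\[
g^r(x)=G\big(x,\chi_r\hat\zeta+(1-\chi_r)\zeta\big).
\]
These fields coincide with $g^q$ on a fixed neighborhood of $0$, which gives (B).

To check (A), let solutions $x^r$ of $g^r$ converge uniformly to $x$ along a sequence $r\to0$. After passing to a subsequence, $\chi_r(x_b^r(\cdot))$ has a weak$^*$ limit $\bar\chi$ in $L^\infty$. It takes values in $[0,1]$ and vanishes almost everywhere on $\{t:x_b(t)\notin P\}$. Since $G$ is affine in $s$,
\[
\dot x=G\big(x,\zeta+\bar\chi(t)(\hat\zeta-\zeta)\big).
\]
For almost every $t$ with $x_b(t)\in P$, (G2) gives $\dot x_b(t)=0$. Then $x(t)\in Z_b$, so $x(t)\in\Sigma$ by \eqref{rest}, and $\hat\zeta=\zeta$. Hence $x$ is a solution of $g^q$. By Lemma \ref{lem:persist}, we can fix $r$ such that $g^r$ is successful.

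\noindent\textit{STEP 3: Transmission of the message away from $P$.} For $\nu\ge2$, apply Lemma \ref{lem:display} with $Z=[0,1]$, $V=\nu$ and $\theta=1/\nu$, to obtain $\tau_\nu,\rho_\nu,\psi_\nu,\sigma_\nu$. Choose $\eta_\nu$ such that $\eta_\nu\tau_\nu\le1/\nu$, and such that $G_b$ and $\zeta$ vary by at most $\rho_\nu$ between points of $Q$ with $\|x-\tilde x\|\le V_0\eta_\nu\tau_\nu$. With $y=(x_b^1,x_b^2)$, define
\begin{align*}
g_b^{r,\nu}(x)&=G_b(x)+(1-\chi_{r/2})\,\sigma_\nu(y/\eta_\nu,\zeta)\,e_2,\\
g_c^{r,\nu}(x)&=G_c\big(x,\chi_r\hat\zeta+(1-\chi_r)\psi_\nu(y/\eta_\nu)\big),
\end{align*}
and $g_i^{r,\nu}=G_i$ for the other agents. For large $\nu$, the strict input bounds hold. Since $0\in P$, these fields coincide with $g^r$ where $|x_b|\le r/2$, which gives (B).

To check (A), let solutions $x^\nu$ of $g^{r,\nu}$ converge uniformly to $x$, and let $\bar s$ be a weak$^*$ limit of $\psi_\nu(y^\nu(\cdot)/\eta_\nu)$. Since $|\sigma_\nu|\le1/\nu$,
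\[
\dot x=G\big(x,\chi_r\hat\zeta+(1-\chi_r)\bar s(t)\big).
\]
Consider the relatively open set of times
\[
\mathcal T=\{t:\operatorname{dist}(x_b(t),P)>r,\ x(t)\notin Z_b\}
\]
and a compact interval $I\subset\mathcal T$. For large $\nu$, along $x^\nu$ on $I$ we have $\chi_{r/2}=0$, $|G_b|\le\nu$ and $|G_b^1|\ge1/\nu$. Thus Lemma \ref{lem:display} applies, with $u=(G_b^1,G_b^2)$ and $z=\zeta$, on consecutive subintervals of length $\eta_\nu\tau_\nu$. Accounting for the remainder, we get
\[
\int_I|\psi_\nu(y^\nu/\eta_\nu)-\zeta_J(x_a^\nu)|\,dt\le\frac{|I|+1}{\nu}.
\]
Hence $\bar s=\zeta$ almost everywhere on $\mathcal T$. For almost every other $t$ we have $\chi_r(x_b(t))=1$, either directly or by \eqref{rest}. So $x$ is a solution of $g^r$, and we can fix $\nu$ such that $g^{r,\nu}$ is successful.

\noindent\textit{STEP 4: Smoothing.} The component $g_c^{r,\nu}$ has the form \eqref{messages} with $J-1$ messages, where $\Phi$ is replaced by
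\[
\Phi^q\big(x',s_1,\dots,s_{J-1},\chi_r\hat\zeta+(1-\chi_r)\psi_\nu(y/\eta_\nu)\big).
\]
The last argument lies in $[0,1]$ and depends only on $(x_b,x_c)$, so \eqref{alls} is preserved. No view has grown, because $a\in\V_b$. Keep $\chi_r,\chi_{r/2},\psi_\nu,\sigma_\nu$ and $\eta_\nu$ fixed. Approximate $q$ uniformly by polynomial elements of $\mathcal B$. Approximate $\hat\zeta$ by smooth $[0,1]$-valued functions that vanish on a fixed neighborhood of the origin. Close approximations preserve the strict bounds and, by Lemma \ref{lem:persist}, success. They give the required regular field.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
\textit{STEP 1: A regular field with full views.} Let
\[
g(x)=(1-\vartheta(x))(f(x)+\kappa(x))-\vartheta(x)x,
\]
where $\vartheta$ is a smooth cutoff that equals one near $0$. Its support is taken so small that $|f_i(x)+x_i|<\vm$ on it for all $i$. Then $g$ is a field. In Case (i), we take the support disjoint from the trajectories $\bar x$, so $g$ is successful.

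In Case (ii), a quadratic Lyapunov function for the Jacobian decreases strictly near $0$ along both $f+\kappa$ and $-x$, and hence along $g$. Take the support of $\vartheta$ inside a small sublevel set of diameter less than $\eps$. The solutions of $g$ agree with $\bar x$ until they reach this set. Afterwards both remain in it and tend to $0$, so $g$ is again successful.

Outside a fixed neighborhood of $0$, multiply $g-f$ by a factor slightly less than one and smooth the resulting field, joining it to $-x$ by a cutoff. By Lemma \ref{lem:persist}, this gives a successful regular field with all $\V_i=\N$.

\noindent\textit{STEP 2: Reduction of the views.} Consider the pairs $(a,c)$ with $a\notin\bar\N_c^1$, in order of nonincreasing distance from $a$ to $c$. For each pair we remove $a$ from $\V_c$. Let $b$ be the last agent before $c$ on a shortest path from $a$. The pair $(a,b)$ has smaller distance and has not been removed, so \eqref{abc} holds.

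To bring the current field $g$ into the form \eqref{messages}, fix $\delta>0$. Choose points $z_1,\dots,z_J$ in $\{z\in[-R,R]^n:|z|\ge3\delta\}$ such that the balls $B(z_j;\delta)$ cover this set. Let $\zeta_j$ be a smooth cutoff that equals one on $B(z_j;\delta)$ and is supported in $B(z_j;2\delta)$. Writing $g_c=g_c(x',x_a)$, define
\[
\Phi_0=g_c(x',0),\qquad\Phi_j=(1-s_j)\Phi_{j-1}+s_j\,g_c(x',z_j),\qquad\Phi=\Phi_J .
\]
Since $f_c$ does not depend on $x_a$, \eqref{alls} follows by convexity. For $x\in Q$ and $s_j=\zeta_j(x_a)$, the value of $\Phi$ is a convex combination of values $g_c(x',z)$ with $|z-x_a|\le3\delta$ and $|z|\le3|x_a|$. By the first bound, the resulting fields converge uniformly to $g$ as $\delta\to0$. By the second, they equal $-x+O(|x|^2)$ uniformly in $\delta$. For small $\delta$, Lemma \ref{lem:persist} thus gives a successful regular field with $J$ messages. After $J$ applications of Proposition \ref{prop:step}, the component of $c$ no longer depends on $x_a$.

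\noindent\textit{STEP 3: The feedback law.} We end with a successful regular field $g$ with views $\bar\N_i^1$, whose Jacobian at $0$ is minus the identity. The strict bounds $|g_i-f_i|<\vm$ hold on a slightly larger cube. Let $k_i$ be $g_i-f_i$ multiplied by a smooth cutoff in $(x_i,\mathbf{x}_j)$ that equals one on $Q$ and vanishes outside the larger cube. This law has all the stated properties.
\end{proof}

\section{An Example with Scalar Agents}

Theorem \ref{thm:clock} holds in every dimension. The following example shows that the assumption $n\ge2$ in Theorem \ref{thm:static} cannot be removed.

\begin{prop}\label{prop:scalar}
There is a system \eqref{sys} with smooth couplings and three scalar agents on a directed ring, together with a smooth law $\kappa$, an equilibrium $x^*$ and a compact set $C$ as in Theorem \ref{thm:static}(ii), with the following properties. No admissible, locally Lipschitz, static nearest-neighbor law makes $x^*$ asymptotically stable with $C$ in its region of attraction. For some $T<\infty$ and $\eps>0$, no such law satisfies \eqref{close} on $C$.
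\end{prop}

\begin{proof}
Let $\N_1=\{3\}$, $\N_2=\{1\}$, $\N_3=\{2\}$. Writing $s=x_1$, and with exponents denoting powers in this proof, take
\[
f_1=x_3-s^2,\qquad f_2=s^3-s-x_2,\qquad f_3=0 .
\]
The functions $(s,f_1,f_2)$ are global coordinates on $\R^3$. Put
\[
C=\{|s|\le2,\ |f_1|\le1,\ |f_2|\le1\},\qquad U=\{|x|<1/4\}\subset\operatorname{int}C .
\]
With $z=f_1+s$, the law $\kappa_1=\kappa_2=0$, $\kappa_3=(2s-1)f_1-z$ gives
\[
\dot z=-z,\qquad\dot s=-s+z,\qquad\dot x_2=-x_2+s^3-s .
\]
So $x^*=0$ is globally asymptotically stable, with Hurwitz Jacobian. Cut off each $f_i$ and $\kappa_3$, in their own arguments, outside a cube that contains all trajectories from $C$. Choose $\vm>\sup|\kappa_3|$, and impose $|v_3|\le\vm$ and $|v_1|,|v_2|\le1/100$. Multiplying $x_1$ and $x_2$ by $100\vm$ turns this into a system \eqref{sys} with a common input bound. We work in the unscaled variables.

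We show that no law of the stated kind has the following property:
\begin{equation}\label{trap}
\text{for some }T_0,\text{ all solutions that start in }C\text{ lie in }U\text{ for all }t\ge T_0 .
\end{equation}
This proves both assertions. Asymptotic stability with $C$ in the region of attraction implies \eqref{trap}. For the second assertion, choose $T_0$ such that $|\bar x(t)|<1/8$ for $t\ge T_0$, and take $T=2T_0$ and $\eps=1/8$. Then \eqref{close} places the solutions in $U$ during $[T_0,2T_0]$, and \eqref{trap} follows by iteration because $U\subset C$.

\noindent\textit{STEP 1: The number of equilibria is odd.} Suppose that $g=f+k$, with flow $\varphi_t$, satisfies \eqref{trap}. No equilibrium or periodic orbit meets $C\setminus U$. As in the classical index argument \cite{KZ}, the maps
\[
\frac{\varphi_t(x)-x}{t}\quad(0<t\le T_0),\qquad\frac{\lambda\varphi_{T_0}(x)-x}{T_0}\quad(0\le\lambda\le1)
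\]
join $g$ to $-x/T_0$ without zeros on $\partial C$. Hence $g$ has Brouwer degree $-1$ on $C$.

Replace $g$ by a close smooth approximation with the same dependence on the variables, and add a small constant. By Sard's Theorem, we may assume that $0$ is a regular value of $g$, of $(g_1,g_2)$, and of the restrictions of $(g_1,g_2)$ to $s=\pm2$. We may also assume that $|g_i-f_i|\le1/50$ on $C$ for $i=1,2$, and that there is still no zero in $C\setminus U$. The degree is unchanged, so $g$ has an odd number of zeros in $C$.

\noindent\textit{STEP 2: The number of equilibria is even.} The set $\Gamma=\{x\in C:g_1=g_2=0\}$ lies in $\{|f_1|,|f_2|\le1/50\}$. It consists of finitely many circles, and of arcs that end on the faces $s=\pm2$. On the face $s=2$, the map $(g_1,g_2)$ is within $1/50$ of the coordinate map $(f_1,f_2)$ in each component, so it has an odd number of zeros. Hence some arc joins the two faces.

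Call a subarc of $\Gamma$ a \emph{leg} if it joins $|s|=1/2$ to $|s|=2$ within $\{|s|\ge1/2\}$. There are legs with $s>0$ and legs with $s<0$. Each leg avoids $U$, so $g_3$ has constant sign on it.

Project the legs to the $(x_2,x_3)$-plane. On $\Gamma$, the coordinates $x_3$ and $x_2$ are within $1/50$ of $s^2$ and $s(s^2-1)$, respectively. Thus each projected leg crosses the strip $1/2\le x_3\le3$. On the lower edge of the strip $x_2$ has the sign of $-s$, and on the upper edge it has the sign of $s$. Consequently, every projected leg with $s>0$ meets every projected leg with $s<0$. Since $g_3$ depends only on $(x_2,x_3)$, it has the same sign on all legs.

The zeros of $g$ in $C$ are exactly the sign changes of $g_3$ along $\Gamma$. A circle carries an even number of them. An arc that stays in $\{|s|>1/2\}$ carries none. Every other arc begins and ends with a leg, and so carries an even number. This contradicts Step 1.
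\end{proof}

\section{Conclusions}

For coupled single integrators that measure their neighbors, raising the degree of decentralization does not enlarge the set of behaviors that can be approximated under a given input bound. Information about distant agents can be traded for feedback gain, uniformly in the network size when a clock is available. On strongly connected graphs, static laws suffice to approximate centralized state feedback for agents of dimension at least two, and in general not for scalar agents.

We have not determined the smallest gain that replaces a given degree. Our construction nests one spatial scale per round and is far from the linear lower bound of Section 5. We also leave open whether Theorem \ref{thm:static} has a version that is uniform in $N$, or one for underactuated agents.

\section{Appendix}

\subsection{Three facts about thin sets}
Let $\xi(x)$ be one of the scalar coordinates of $x$, and let $k\in\mathbb N$. Let $\Gamma_{\xi,k}$ be the set of $k$-Lipschitz curves $\gamma:[-R,R]\to Q$ with $\xi(\gamma(t))=t$. It is compact for uniform convergence. For compact $Z\subset Q$, put
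\[
\lambda_{\xi,k}(Z)=\sup_{\gamma\in\Gamma_{\xi,k}}\operatorname{meas}\{t:|t|\ge1/k,\ \gamma(t)\in Z\}.
\]
This is a variant of the width of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

\smallskip
\noindent\textit{Fact I.} If $\lambda_{\xi,k}(Z)<1/k$ for all $k$, then every Lipschitz curve $x(\cdot)$ in $Q$ has $\frac{d}{dt}\xi(x(t))=0$ for almost every $t$ with $x(t)\in Z$.

\begin{proof}
The hypothesis implies that $\gamma^{-1}(Z)$ is a null set for all $\gamma\in\bigcup_k\Gamma_{\xi,k}$. The times at which $x(t)\in Z$ and $\xi\circ x$ has a nonzero derivative split into countably many sets $E$ on which $\xi\circ x$ has a Lipschitz inverse. On such a set, $x$ is a Lipschitz function of $\xi\circ x$. Extending the other coordinates and truncating them to $[-R,R]$, we obtain a curve $\gamma\in\bigcup_k\Gamma_{\xi,k}$ with $\xi(x(E))\subset\gamma^{-1}(Z)$. Hence $\xi(x(E))$ is null, and so is $E$.
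\end{proof}

\noindent\textit{Fact II.} If $\lambda_{\xi,k}(Z)<1/k$, then the same holds for all compact subsets of some neighborhood of $Z$ in $Q$.

\begin{proof}
Otherwise there are curves $\gamma_\nu\in\Gamma_{\xi,k}$ that lie within $1/\nu$ of $Z$ on subsets of $\{|t|\ge1/k\}$ of measure at least $1/k-1/\nu$. We may assume that $\gamma_\nu\to\gamma$. The times that belong to infinitely many of these subsets have measure at least $1/k$, and they satisfy $\gamma(t)\in Z$. This is a contradiction.
\end{proof}

By a \emph{dither} we mean a continuous $1$-periodic map $w:\R\to\R^n$ whose distribution $\mu$ over one period is absolutely continuous. A measure preserving Hilbert curve onto a small cube, traversed forwards and backwards, gives a dither of arbitrarily small norm.

\smallskip
\noindent\textit{Fact III.} Let $w$ be a dither. Let $Y\subset Q\times\R^n$ be closed, and suppose that the fiber $Y_x=\{v:(x,v)\in Y\}$ is Lebesgue null whenever $|\xi(x)|\ge1/k$. Then
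\[
\lambda_{\xi,k}\big(\{x\in Q:(x,w(\omega\xi(x)))\in Y\}\big)\to0\qquad\text{as }\omega\to\infty .
\]

\begin{proof}
By compactness, it suffices to consider $\omega_\nu\to\infty$ and $\gamma_\nu\to\gamma$ in $\Gamma_{\xi,k}$. Push Lebesgue measure on $\{1/k\le|t|\le R\}$ forward by $t\mapsto(\gamma_\nu(t),w(\omega_\nu t))$. By periodic averaging, these measures converge weakly to $\gamma_*(dt)\otimes\mu$. The limit gives $Y$ the mass $\int\mu(Y_{\gamma(t)})\,dt=0$. Since $Y$ is closed, its masses under the approximating measures tend to zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}
Consider the following countably many conditions on $q$, where $k\in\mathbb N$:
\begin{itemize}
\item[(a)] $\lambda_{\xi,k}(Z_i)<1/k$, for $i\in\N$ and a coordinate $\xi$ of some $x_\ell$ with $\ell\in\bar\N_i^1$;
\item[(b)] $\lambda_{\xi,k}(Z_0)<1/k$, for a coordinate $\xi$ of $x_b$;
\item[(c)] no $x,\tilde x\in\Sigma$ satisfy $x_b=\tilde x_b$, $x_c=\tilde x_c$ and $|x_a-\tilde x_a|\ge1/k$.
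\end{itemize}
By Fact I, together they imply (G1)--(G3). The compact sets $Z_i$, $\Sigma$ and $Z_0$ depend upper semicontinuously on $q$. By Fact II and compactness, each condition is therefore open. By the Baire Theorem, it remains to show that each is dense. We may start from a polynomial $q$, so that $G$ is smooth on all of $\R^{Nn}\times\R$.

\smallskip
\noindent\textit{Density of (a).} Add $w(\omega\xi(x))$ to $q_i$, where $w$ is a small dither. The result lies in $\mathcal B$, also for $i=c$, because $a\notin\bar\N_c^1$. The new set $Z_i$ is the set in Fact III, with
\[
Y=\{(x,v):G_i^1(x)+h_i(x)v^1=0\}\quad\text{or}\quad Y=\{(x,v):-h_c(x)v\in G_c(x,[0,1])\}
\]
for $i\ne c$ and $i=c$, respectively. If $|\xi(x)|\ge1/k$, then $h_i(x)>0$, and the fiber is a hyperplane or a segment. Both are null sets, since $n\ge2$. So (a) holds for large $\omega$.

\smallskip
\noindent\textit{Density of (b).} First add constants $\alpha_i$ to the $q_i$. For each $S\subset\N$, consider the points $(x,s)$ with $x_i\ne0$ exactly for $i\in S$. They form a manifold of dimension $n|S|+1$, on which $(G_i)_{i\in S}$ has surjective derivative with respect to $\alpha$. By parametric transversality, we can fix an arbitrarily small $\alpha$ such that the zero set of $G$ lies in finitely many one-dimensional manifolds. Since $n\ge2$, the compact set
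\[
\tilde P=\{x_b:\|x\|\le R+1,\ 0\in G(x,[0,1])\}
\]
is then Lebesgue null.

Let $\vartheta:\R\to[0,1]$ be continuous, with $\vartheta(t)=0$ for $|t|\le1/(2k)$ and $\vartheta(t)=1$ for $|t|\ge1/k$. For a small dither $w$, substitute
\[
x_b+\vartheta(\xi(x))\,w(\omega\xi(x))
\]
for $x_b$ in $\Phi^q$ and in all $G_i$, $i\ne c$. This changes only components with $b\in\V_i$, and only where $h_i\ge1/(4k^2)$. It therefore amounts to a change of $q$ within $\mathcal B$, which tends to zero with the norm of $w$, uniformly in $\omega$. Every point of the new set $Z_0$ with $|\xi(x)|\ge1/k$ satisfies $x_b+w(\omega\xi(x))\in\tilde P$. Fact III, with $Y=\{(x,v):x_b+v\in\tilde P\}$, gives (b) for large $\omega$.

\smallskip
\noindent\textit{Density of (c).} Add $\alpha_i+D_ix_i$ to $q_i$ for $i\ne b$, and add $\alpha_b+D_bx_a$ to $q_b$, where $\alpha_i\in\R^n$ and $D_i\in\R^{n\times n}$. We show that (G3) holds for almost all values of these parameters.

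Classify the pairs $(x,\tilde x)$ with $x_b=\tilde x_b$, $x_c=\tilde x_c$ and $x_a\ne\tilde x_a$ according to the equalities that hold among $x_i$, $\tilde x_i$ and $0$, for each $i$. Let $\nu_i$ be the number of distinct nonzero vectors among $x_i$ and $\tilde x_i$, so that $\nu_b,\nu_c\le1$. Each of the finitely many classes is a manifold of dimension $n\sum_i\nu_i$. From the vector equations $G_i(x,s)=0$ and $G_i(\tilde x,\tilde s)=0$, retain the following.
\begin{itemize}
\item For $i\ne b$, retain $\nu_i$ equations, one for each distinct nonzero value among $x_i$ and $\tilde x_i$. For $i=c$, use the equation at $x$, so that $\tilde s$ does not occur.
\item For $i=b$, retain $\nu_b+1$ equations. If $x_b\ne0$, take both. If $x_b=0$, take one at a point whose $a$-component is nonzero.
\end{itemize}
The factor $h_i$ is positive in every retained equation, where for $i=b$ we use $a\in\V_b$. An affine map can take arbitrary values at two distinct points. The retained equations therefore have surjective derivative with respect to the parameters. They amount to $n\sum_i\nu_i+n$ scalar equations on the triples $(x,\tilde x,s)$, which form a manifold of dimension $n\sum_i\nu_i+1$. Since $n\ge2$, parametric transversality shows that they have no solution for almost all parameters. This completes the proof. \qed

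\end{document}
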